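# Exact noise thresholds for nonnegative $l_1$ matrix/tensor sparse decomposition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparse decomposition; Regularization parameter; Global optimal solution; Zero solution; Random tensor

**Abstract.** For the nonnegative $l_1$ matrix/tensor sparse decomposition, we determine the smallest regularization that removes the noise from the data. For independent noise with arbitrary unknown variances, symmetric or skewed to the right, this threshold is asymptotically given by a closed formula in a single fiber of the data, under a sharp logarithmic size condition. For Gaussian noise the formula is exact with high probability. The result yields a data-driven choice of the parameters under which, for signals that are weak on each fiber, every global solution is nearly optimal for the noiseless problem.

## 1. Introduction

Co-clustering looks for groups of rows and columns, or of indices in several modes, on which a data array is unusually large. A standard approach approximates the array by a sum of nonnegative rank-one terms and penalizes the $l_1$-norm of each factor [13]. The supports of the factors are then read as the co-clusters. What is found depends on the regularization parameters: large values erase the signal, while small values fit the noise.

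Wang, Liu, Caccetta and Zhou [15] showed that the parameters act only through their product, and gave a bound beyond which all optimal factors vanish. Their result is the counterpart of the zero threshold of the Lasso. For the Lasso, this threshold leads to a selection rule: one takes the smallest parameter for which pure noise gives the zero solution. This is the idea behind the universal threshold [4] and its quantile version [6].

Two obstacles arise in carrying the rule over to decompositions. The threshold is now the value of a nonconvex problem, whose unregularized rank-one form is already NP-hard for signed data [7]. Moreover, the variances of the noise usually differ from entry to entry and are unknown.

The closest results concern norms of random arrays. The spectral norm of an inhomogeneous Gaussian matrix is comparable to the length of its longest row or column [1,9], and an analogous statement holds for $l_p\to l_q$ norms with $p\le2\le q$ [8]. For the spectral norm of Gaussian tensors, Boedihardjo [2] proved such a bound with an additional logarithmic term, and Dai and Wang [3] obtained two-sided bounds; see also [11]. Single fibers also underlie approximation algorithms for sparse rank-one problems [12]. These comparisons lose at least a constant factor, and for the spectral norm they must: a square matrix of independent standard Gaussians has norm about twice that of its longest row.

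In this paper, we show that no factor is lost for the $l_1$ decomposition. Let $\Lambda^*(\mathcal A)$ be the smallest product of parameters for which zero is a global solution for an $m$th order tensor $\mathcal A$, and put

$$\widehat\Lambda(\mathcal A)=2\max_{\mathbf v}\ \max_{c>0}\ c\left(\frac{\|(\mathbf v-c)_+\|_2^2}{m-1}\right)^{m-1},\tag{1.1}$$

where $\mathbf v$ runs over the fibers of $\mathcal A$. This number is computed by sorting. For data $\mathcal A=\mathcal S+\mathcal W$ with signal $\mathcal S$ and independent noise $\mathcal W$, we prove that

$$\Lambda^*(\mathcal A)=(1+o(1))\max\{\Lambda^*(\mathcal S),\widehat\Lambda(\mathcal A)\}.\tag{1.2}$$

The noise may have any variances and any symmetric or right-skewed distributions, and the signal may be any tensor that is weak on each single fiber. The size condition is that the effective length of the heaviest noise fiber be large compared with the logarithm of the dimension. This condition is sharp, and the restriction on skewness cannot be dropped. For pure Gaussian noise we obtain the equality $\Lambda^*=\widehat\Lambda$ with high probability. Finally, just above $\widehat\Lambda(\mathcal A)$, every global solution is nearly optimal for the noiseless problem, whatever the number of components.

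We close the section with the notation. Bold lowercase letters denote vectors, calligraphic letters denote tensors, and $\circ$ is the outer product. The norms $\|\cdot\|_1$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_\infty$, the absolute value and the positive part $(\cdot)_+$ are taken entrywise. A *fiber* $F$ is obtained by fixing all indices but one, and $\mathcal A_F$ is the corresponding vector. A *box* is a product of nonempty index sets, one in each mode. Tensors lie in $\mathbb R^{n_1\times\cdots\times n_m}$ with $m\ge2$, and

$$N=n_1\cdots n_m\ge3,\qquad L=\ln N,\qquad\theta=\frac1{2m-1},\qquad q=\frac2{1-\theta}\in(2,3].$$

The letter $C$ denotes constants depending only on $m$, which may change from line to line. Further dependence is shown by a subscript.

## 2. Zero threshold of the matrix/tensor decomposition

The nonnegative $l_1$ sparse decomposition with $K$ components is

$$\min_{\mathbf x^{(i,j)}\ge\mathbf 0}\ \Big\|\mathcal A-\sum_{j=1}^K\circ_{i=1}^m\mathbf x^{(i,j)}\Big\|_{\rm F}^2+\sum_{i=1}^m\lambda^{(i)}\sum_{j=1}^K\|\mathbf x^{(i,j)}\|_1,\tag{2.1}$$

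where all $\lambda^{(i)}>0$. For $m=2$ this is sparse nonnegative matrix factorization, and the fibers are the rows and columns. Suppose that $\mathcal A=\mathcal S+\mathcal W$ with $\mathcal S$ deterministic. How large must the parameters be for $\mathcal W$ alone to give the zero solution? Can this level be read from $\mathcal A$, and what happens to the signal at it?

We first recall the balancing property from [13,15] and state the assumptions on the noise. Let $\mathfrak R$ be the set of nonzero nonnegative rank-one tensors, and let

$$\Lambda=\prod_i\lambda^{(i)},\qquad p(\mathcal T)=m(\Lambda\|\mathcal T\|_1)^{1/m}.$$

**Lemma 2.1.** *Under $\mathcal T_j=\circ_i\mathbf x^{(i,j)}$, problem (2.1) is equivalent to minimizing*

$$f_{\mathcal A}(\mathcal T_1,\dots,\mathcal T_K)=\Big\|\mathcal A-\sum_j\mathcal T_j\Big\|_{\rm F}^2+\sum_jp(\mathcal T_j),\qquad\mathcal T_j\in\mathfrak R\cup\{0\}.$$

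Indeed, by the arithmetic–geometric mean inequality, $p(\mathcal T)$ is the least penalty among the factorizations of $\mathcal T$.

**Assumption 2.1.** The entries of $\mathcal W$ are independent, have mean zero and lie in $[-b,b]$, where $b>0$. We write $M=bL^{1/q}$.

**Assumption 2.2.** Each entry $W$ satisfies $\mathbb P(W>0)\le\frac12$ and $\mathbb E(-W-a)_+\le\mathbb E(W-a)_+$ for all $a\ge0$.

Assumption 2.2 is the meaning of "symmetric or skewed to the right". It holds for symmetric variables and for centered Bernoulli variables with parameter at most $\frac12$. Entries may vanish identically.

**Remark 2.1.** If the entries are independent and symmetric, both assumptions hold conditionally on $|\mathcal W|$ with $b=\|\mathcal W\|_\infty$. Hence the theorems below apply to such noise with this $b$, without any moment condition.

For a nonnegative array $\mathcal X$, put

$$\omega(\mathcal X)=\|\mathcal X\|_1^\theta\|\mathcal X\|_{\rm F}^{1-\theta}.$$

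This function is homogeneous, monotone and multiplicative on outer products. On the indicator of a set of $V$ entries it equals $V^{1-1/q}$. We measure the regularization by

$$t=\frac1{2\theta}\left(\frac{\Lambda}{(m-1)^{m-1}}\right)^\theta,\tag{2.2}$$

and define

$$\tau(\mathcal A)=\max_{\mathcal T\in\mathfrak R}\frac{\langle\mathcal A,\mathcal T\rangle_+}{\omega(\mathcal T)}.$$

Let $\varphi(\mathcal A)$ be the same maximum over those $\mathcal T$ that are supported on one fiber. For a vector, $\varphi$ is defined by regarding it as one fiber. Both $\tau$ and $\varphi$ are monotone and subadditive, and $\varphi\le\tau$.

**Lemma 2.2.** *For every $K$, zero is optimal for (2.1) if and only if $t\ge\tau(\mathcal A)$. If $(\mathcal T_j)$ is optimal and $\mathcal B=\sum_j\mathcal T_j$, then*

$$\langle\mathcal A,\mathcal T_j\rangle\ge t\omega(\mathcal T_j),\qquad 2t\sum_j\omega(\mathcal T_j)\le3\|\mathcal B\|_{\rm F}^2,\qquad\|\mathcal B\|_{\rm F}^2\le\langle\mathcal A,\mathcal B\rangle.\tag{2.3}$$

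**Proof.** The arithmetic–geometric mean inequality with weights $(m-1)\theta$ and $m\theta$ gives

$$\|\mathcal T\|_{\rm F}^2+p(\mathcal T)\ge2t\omega(\mathcal T),\tag{2.4}$$

with equality for a suitable positive multiple of any $\mathcal T\in\mathfrak R$. Since $\langle\mathcal T_i,\mathcal T_j\rangle\ge0$, every feasible point satisfies

$$f_{\mathcal A}(\mathcal T_1,\dots,\mathcal T_K)-f_{\mathcal A}(0)\ge2(t-\tau(\mathcal A))\sum_j\omega(\mathcal T_j).$$

Together with the equality case of (2.4), this proves the first assertion.

Now let $(\mathcal T_j)$ be optimal and $\mathcal T_j\ne0$. Neither deleting nor rescaling $\mathcal T_j$ improves the objective, so

$$\|\mathcal T_j\|_{\rm F}^2+2\langle\mathcal A-\mathcal B,\mathcal T_j\rangle\ge p(\mathcal T_j),\qquad2\langle\mathcal A-\mathcal B,\mathcal T_j\rangle=p(\mathcal T_j)/m.$$

The first relation, (2.4) and $\langle\mathcal B,\mathcal T_j\rangle\ge\|\mathcal T_j\|_{\rm F}^2$ give the first inequality in (2.3). The two relations together give $p(\mathcal T_j)\le2\|\mathcal T_j\|_{\rm F}^2$, and hence the second inequality. Summing the second relation over $j$ gives the third. □

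Let $h_{\mathcal A}(c)=\max_F\|(\mathcal A_F-c)_+\|_2$ and $\gamma=\theta^{-\theta}(1-\theta)^{\theta-1}$.

**Lemma 2.3.** *It holds that $\varphi(\mathcal A)=\gamma\max_{c>0}c^\theta h_{\mathcal A}(c)^{1-\theta}$. Moreover, for every $\mathcal T\in\mathfrak R$,*

$$\inf_{c>0}\{c\|\mathcal T\|_1+h_{\mathcal A}(c)\|\mathcal T\|_{\rm F}\}\le\varphi(\mathcal A)\omega(\mathcal T).\tag{2.5}$$

**Proof.** Denote the claimed value by $\varphi'$. If $\varphi'=0$, then $\mathcal A\le0$ and both assertions are clear. Otherwise

$$h_{\mathcal A}(c)\le\bar h(c):=\big(\varphi'/(\gamma c^\theta)\big)^{1/(1-\theta)}.$$

For $x,y\ge0$ we have $x+y\ge\gamma x^\theta y^{1-\theta}$, with equality if $x/\theta=y/(1-\theta)$. Choosing $c$ so that equality holds for $x=c\|\mathcal T\|_1$ and $y=\bar h(c)\|\mathcal T\|_{\rm F}$ proves (2.5) with $\varphi'$ in place of $\varphi$.

If $\mathcal T$ is supported on a fiber, then $\langle\mathcal A,\mathcal T\rangle$ is at most the left side of (2.5). Thus $\varphi\le\varphi'$. Conversely, $\mathbf z=(\mathcal A_F-c)_+$ satisfies

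$$\langle\mathcal A_F,\mathbf z\rangle=c\|\mathbf z\|_1+\|\mathbf z\|_2^2\ge\gamma c^\theta\|\mathbf z\|_2^{1-\theta}\omega(\mathbf z).\qquad□$$

Under (2.2), $t=\tau(\mathcal A)$ corresponds to $\Lambda=\Lambda^*(\mathcal A)$, and $t=\varphi(\mathcal A)$ to $\Lambda=\widehat\Lambda(\mathcal A)$. Between consecutive entries of a fiber, the critical points in (1.1) solve a quadratic equation, so $\widehat\Lambda$ takes $O(N\log N)$ operations. For general data the two quantities are far apart. For example, the all-ones tensor of side $n$ has $\Lambda^*/\widehat\Lambda=n^{(m-1)^2}$.

## 3. Threshold analysis for independent noise

For $\mathbf x\ge\mathbf 0$, $\mathbf x\ne\mathbf 0$, let $s(\mathbf x)=\|\mathbf x\|_1^2/\|\mathbf x\|_2^2\ge1$ be its effective support size. The *width* $w(\mathcal T)$ of $\mathcal T=\circ_i\mathbf x^{(i)}\in\mathfrak R$ is the second largest of the $m$ numbers $s(\mathbf x^{(i)})$. We first show that noise has little correlation with tensors of large width, and then compare tensors of bounded width with single fibers.

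We write $\mathcal T=\mathcal U\circ\mathbf z$, where $\mathbf z$ is the factor in one chosen mode and $\mathcal U$ is the product of the others. The entries of $\mathcal U$ are indexed by the fibers of that mode, and

$$\langle\mathcal A,\mathcal T\rangle=\langle\mathcal A(\mathcal U),\mathbf z\rangle,\qquad\text{where }\ \mathcal A(\mathcal U)=\sum_F\mathcal U_F\mathcal A_F.$$

Let $\mathfrak U_\ell$ consist of those $\mathcal U$, for all choices of the mode, that have $\|\mathcal U\|_{\rm F}=1$ and whose factors are proportional to nonnegative integer vectors of $l_1$-norm at most $\ell$. Then $|\mathfrak U_\ell|\le m\prod_i(n_i+1)^\ell\le N^{C\ell}$, and $\mathfrak U_1$ describes the single fibers.

**Lemma 3.1.** *Let $\mathcal Z$ have independent entries in $[-b,b]$. With probability at least $1-N^{-4}$, for all $\mathcal U\in\mathfrak U_\ell$ and $c\ge0$,*

$$\Big|\,\|(\mathcal Z(\mathcal U)-c)_+\|_2-\big(\mathbb E\|(\mathcal Z(\mathcal U)-c)_+\|_2^2\big)^{1/2}\Big|\le Cb\sqrt{\ell L}.\tag{3.1}$$

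*On this event with $\ell=1$, we have $|\varphi(\mathcal Z)-\bar\varphi(\mathcal Z)|\le CM$, where*

$$\bar\varphi(\mathcal Z)=\gamma\max_F\sup_{c>0}c^\theta\big(\mathbb E\|(\mathcal Z_F-c)_+\|_2^2\big)^{1/q}.$$

**Proof.** Talagrand's inequality [10, Corollary 4.10] states that a convex $1$-Lipschitz function $g$ of $\mathcal Z$ differs from its median by more than $a$ with probability at most $4e^{-a^2/(16b^2)}$. For $g\ge0$, it follows that the median is within $8b$ of $(\mathbb Eg^2)^{1/2}$.

Apply this to $g=\|(\mathcal Z(\mathcal U)-c)_+\|_2$. Both terms in (3.1) vanish for $c\ge b\sqrt N$ and are $\sqrt N$-Lipschitz in $c$. A union bound over $\mathfrak U_\ell$ and a grid of mesh $b/\sqrt N$ gives (3.1).

For the last assertion, only $c\le b$ matters. Since $|x^{1-\theta}-y^{1-\theta}|\le|x-y|^{1-\theta}$, Lemma 2.3 bounds the difference by $\gamma b^\theta(Cb\sqrt L)^{1-\theta}\le CM$. □

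The next lemma is a discrepancy estimate in the tradition of [5]. A direct union bound over all boxes would lose a power of $L$. We avoid this by covering the sides of a box with parts of fibers, so that a box needing many parts contains few nonzero entries.

**Lemma 3.2.** *Let $\Omega$ be a set of positions with at most $d$ elements in each fiber, where $d\ge1$. Let $|a_e|\le1$, let $\xi_e$ be independent symmetric signs, and put $\beta=\frac12-\frac\theta4$. With probability at least $1-N^{-4}$, every box $Q$, of volume $V$ and longest side $k$, satisfies*

$$\Big|\sum_{e\in Q\cap\Omega}a_e\xi_e\Big|\le CV\min\{1,y^\beta\},\qquad y=\frac{L+H}V,\quad H=\min\{d,\sqrt{kd}\}.$$

**Proof.** For a fiber $F$ in mode $i$, let $\Omega_F\subset\{1,\dots,n_i\}$ be the set of coordinates of $F\cap\Omega$. Call a nonempty subset of some $\Omega_F$ with at most $k$ elements a *$k$-cell*. Each $\Omega_F$ contains at most $2^d$ such cells, and at most $(ed/k)^k\le e^{2\sqrt{kd}}$ if $k\le d$. Hence there are at most $(Ne^{2H})^{m\nu}$ boxes $Q'$ whose sides are unions of at most $\nu$ $k$-cells each.

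By Hoeffding's inequality, the sum over $Q'\cap\Omega$ exceeds $\sqrt{2u|Q'\cap\Omega|}$ in modulus with probability at most $2e^{-u}$. Take $u=m\nu(L+2H)+7L$ and sum over $k,\nu\le N$. With probability at least $1-N^{-4}$, all these boxes satisfy

$$\Big|\sum_{e\in Q'\cap\Omega}a_e\xi_e\Big|\le C\sqrt{\nu\,|Q'\cap\Omega|\,(L+H)}.\tag{3.2}$$

Let $Q=I_1\times\cdots\times I_m$ with $|I_i|=k_i$. The bound $V$ is trivial, so assume $y<1$ and set $J=\lceil\log_2(1/y)\rceil$. In each mode, repeatedly remove from what is left of $I_i$ its largest intersection with a set $\Omega_F$, as long as this has more than $2^{-J}k_i$ elements. The removed sets are $k$-cells of nonincreasing size.

The remainder of $I_i$ meets every $\Omega_F$ in at most $2^{-J}k_i$ elements. Thus at most $m2^{-J}V\le myV$ elements of $Q\cap\Omega$ have a coordinate in a remainder.

For $1\le j\le J$, let $I_{ij}$ be the union of the removed cells with sizes in $(2^{-j}k_i,2^{1-j}k_i]$. By the greedy choice, $I_{ij}$ meets every $\Omega_F$ in at most $2^{1-j}k_i$ elements. The rest of $Q$ is partitioned into at most $J^m$ boxes $Q'=\prod_iI_{ij_i}$.

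In such a box, let $I_{ij}$ be a side with the largest number $\nu$ of cells. Then $|I_{ij}|\ge\nu2^{-j}k_i$, and therefore

$$|Q'\cap\Omega|\le\frac{|Q'|}{|I_{ij}|}\,2^{1-j}k_i\le\frac{2|Q'|}\nu.$$

So $\nu$ cancels in (3.2). Summing over $Q'$ and using the Cauchy–Schwarz inequality, we obtain the bound $myV+CJ^{m/2}V\sqrt y\le CVy^\beta$. □

**Lemma 3.3.** *Suppose Assumption 2.1 holds. With probability at least $1-5N^{-3}$, for all $\mathcal T\in\mathfrak R$,*

$$|\langle\mathcal W,\mathcal T\rangle|\le C\big(\varphi(|\mathcal W|)\,w(\mathcal T)^{-\theta/4}+M\big)\omega(\mathcal T).\tag{3.3}$$

*If Assumption 2.2 also holds, then with probability at least $1-6N^{-3}$ one may replace $\varphi(|\mathcal W|)$ by $\varphi(\mathcal W)$.*

**Proof.** We first treat boxes. Let $\mathcal W'$ be an independent copy of $\mathcal W$, put $\mathcal Y=\mathcal W-\mathcal W'$, and condition on $|\mathcal Y|$. Let $D=\varphi(|\mathcal Y|)+M$. Testing with indicators shows that a fiber has at most $(D/a)^q$ entries of modulus greater than $a$.

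For $l\ge0$, put $a_l=2^{-l}b$ and apply Lemma 3.2 to the entries with $a_l<|\mathcal Y_e|\le2a_l$, taking $d_l=(D/a_l)^q\ge L$. At most $N$ of these classes are nonempty, so the total failure probability is at most $N^{-3}$.

For a box $Q$ as in Lemma 3.2, write $r=V/k$, $R_l=V/d_l$ and $\eta=L/d_0=(M/D)^q$. In class $l$ we have

$$a_lV=DV^{1-1/q}R_l^{1/q},\qquad L/V\le\eta/R_l,\qquad H/V=\min\{R_l^{-1},(rR_l)^{-1/2}\}.$$

Consequently,

$$\frac{|\langle\mathcal Y,\mathbf 1_Q\rangle|}{V^{1-1/q}}\le CD\sum_lR_l^{1/q}\Big(\min\{1,(\eta/R_l)^\beta\}+\min\{R_l^{-\beta},(rR_l)^{-\beta/2}\}\Big).$$

The $R_l$ form a geometric progression, and $\beta/2<1/q<\beta$. The two series therefore decay geometrically on both sides of $R_l=\eta$ and $R_l=r$, respectively. Since $\beta-1/q=\theta/4$, the right side is at most $C(M+Dr^{-\theta/4})$.

To return to $\mathcal W$, put $\bar\varphi=\bar\varphi(|\mathcal W|)$ and consider the deterministic norm

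$$Z(\mathcal X)=\max_Q\frac{|\langle\mathcal X,\mathbf 1_Q\rangle|}{(\bar\varphi\,r^{-\theta/4}+M)V^{1-1/q}}.$$

By Lemma 3.1, $D\le2\bar\varphi+CM$ outside an event of probability $2N^{-4}$. Thus $\mathbb P(Z(\mathcal Y)>C)\le2N^{-3}$. As $Z(\mathcal Y)\le2N$ always, Jensen's inequality gives $\mathbb EZ(\mathcal W')\le\mathbb EZ(\mathcal Y)\le C$. So $Z(\mathcal W')\le2C$ with probability at least $\frac12$, independently of $\mathcal W$. From $Z(\mathcal W)\le Z(\mathcal Y)+Z(\mathcal W')$ we conclude that $\mathbb P(Z(\mathcal W)>3C)\le4N^{-3}$.

Now let $\mathcal T=\circ_i\mathbf x^{(i)}$, numbered so that $s(\mathbf x^{(1)}),s(\mathbf x^{(2)})\ge w(\mathcal T)$. It is the integral over $a_1,\dots,a_m>0$ of the indicator of $\prod_i\{\mathbf x^{(i)}>a_i\}$. A box with side lengths $k_i$ has $r\ge\min\{k_1,k_2\}$, so

$$r^{-\theta/4}\le k_1^{-\theta/4}+k_2^{-\theta/4}.$$

The number $k(a)$ of entries of $\mathbf x$ above $a$ is at most $\min\{\|\mathbf x\|_1/a,\|\mathbf x\|_2^2/a^2\}$. Splitting the integral at $a=\|\mathbf x\|_2^2/\|\mathbf x\|_1$ gives

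$$\int_0^\infty k(a)^{1/2+\mu}\,da\le C_\mu\|\mathbf x\|_2\,s(\mathbf x)^\mu,\qquad0<\mu<\tfrac12.$$

Integrate the bound for boxes, using $\mu=\theta/2$ and $\mu=\theta/4$. Since $1-1/q=\frac12+\frac\theta2$ and $\omega(\mathbf x)=\|\mathbf x\|_2s(\mathbf x)^{\theta/2}$, we obtain (3.3) with $\bar\varphi$ in place of $\varphi(|\mathcal W|)$. Lemma 3.1 then gives (3.3).

Finally, integrating Assumption 2.2 over $a\ge c$ gives $\mathbb E(|W|-c)_+^2\le2\mathbb E(W-c)_+^2$. Hence $\bar\varphi(|\mathcal W|)\le2\bar\varphi(\mathcal W)$, and Lemma 3.1 proves the last assertion. □

Tensors of bounded width can be rounded to the finite family $\mathfrak U_\ell$.

**Lemma 3.4.** *Let $\mathcal T=\mathcal U\circ\mathbf z\in\mathfrak R$, where each factor $\mathbf x$ of $\mathcal U$ has $s(\mathbf x)\le r$, and let $\ell>r$ be an integer. There is a positive multiple $\mathcal U'\le\mathcal U$ of an element of $\mathfrak U_\ell$ such that, for every $\mathcal A$,*

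$$\langle\mathcal A,\mathcal T\rangle\le\langle\mathcal A,\mathcal U'\circ\mathbf z\rangle+m(r/\ell)^{1/q}\tau(\mathcal A)\omega(\mathcal T).$$

**Proof.** By homogeneity, assume that each factor of $\mathcal U$ has $\|\mathbf x\|_1=\ell$, and round it down to $\mathbf x'=\lfloor\mathbf x\rfloor$. Since $\|\mathbf x\|_2^2\ge\ell^2/r$, we have $\|\mathbf x\|_\infty>1$ and $\mathbf x'\ne\mathbf 0$. Also $\|\mathbf x-\mathbf x'\|_2^2\le\|\mathbf x-\mathbf x'\|_1\le\ell$, so $\omega(\mathbf x-\mathbf x')\le(r/\ell)^{1/q}\omega(\mathbf x)$.

Replacing the factors one at a time writes $\mathcal T-\mathcal U'\circ\mathbf z$ as a sum of $m-1$ elements of $\mathfrak R\cup\{0\}$. On each of them, $\omega$ is at most $(r/\ell)^{1/q}\omega(\mathcal T)$. □

These lemmas already reduce the effect of any centered noise to the quantity

$$\tau_\ell(\mathcal A)=\max_{\mathcal U\in\mathfrak U_\ell}\frac{\varphi(\mathcal A(\mathcal U))}{\omega(\mathcal U)},$$

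which is computable in polynomial time for fixed $\ell$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and let $\mathcal A=\mathcal S+\mathcal W$ with $\mathcal S$ arbitrary. For $0<\varepsilon<1$ there is $\ell=\ell(\varepsilon,m)$ such that, with probability at least $1-1/N$,*

$$\max\{\tau(\mathcal S)-CM,\ \tau_\ell(\mathcal A)\}\le\tau(\mathcal A)\le\max\{\tau(\mathcal S)+\varepsilon\varphi(|\mathcal W|)+CM,\ (1+\varepsilon)\tau_\ell(\mathcal A)\}.$$

**Proof.** Fix $\mathcal T$ attaining $\tau(\mathcal S)$. By Hoeffding's inequality, with probability at least $1-N^{-4}$,

$$|\langle\mathcal W,\mathcal T\rangle|\le\min\{Cb\sqrt L\|\mathcal T\|_{\rm F},\ b\|\mathcal T\|_1\}\le CM\omega(\mathcal T).\tag{3.4}$$

The second step bounds the minimum by the geometric mean with weights $1-\theta$ and $\theta$. As $\tau_\ell\le\tau$, the lower bound follows.

Choose $r$ with $Cr^{-\theta/4}\le\varepsilon$ in (3.3), and then $\ell$ with $m(r/\ell)^{1/q}\le\varepsilon/2$. Let $\mathcal T$ attain $\tau(\mathcal A)$, which we may assume positive. If $w(\mathcal T)>r$, apply (3.3). Otherwise Lemma 3.4 gives $\tau(\mathcal A)\le\tau_\ell(\mathcal A)+\varepsilon\tau(\mathcal A)/2$. □

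It remains to show that combining several fibers brings no gain. The following inequality is the source of the leading constant one.

**Lemma 3.5.** *Let $W_i$ be independent bounded variables with mean zero that satisfy Assumption 2.2. For $u_i\ge0$ and $c\ge0$,*

$$\mathbb E\Big(\sum_iu_iW_i-c\sum_iu_i\Big)_+^2\le\sum_iu_i^2\,\mathbb E(W_i-c)_+^2.$$

**Proof.** Fix $W=W_i$ and let $Y=W-c$. Since $\mathbb P(Y>0)\le\frac12$, there is a symmetric variable $Y^*$ whose positive part has the law of $Y_+$. We claim that

$$\mathbb E(Y+v)_+\le\mathbb E(Y^*+v)_+\qquad\text{for all }v\in\mathbb R.\tag{3.5}$$

For $v\le0$ this is an equality. For $v>0$, put $g(a)=\mathbb E(W-a)_+$. Then (3.5) reads $g(c-v)\le v+g(c+v)$.

The function $g$ is $\frac12$-Lipschitz on $[0,\infty)$, which settles the case $v\le c$. For $v>c$, the zero mean and Assumption 2.2 give

$$g(c-v)=v-c+\mathbb E(-W-(v-c))_+\le v-c+g(v-c)\le v+g(v+c).$$

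Since $y_+^2=2\int_0^\infty(y-a)_+\,da$, inequality (3.5) allows us to replace the $Y_i$ by independent $Y_i^*$ one at a time. By symmetry,

$$\mathbb E\Big(\sum_iu_iY_i\Big)_+^2\le\mathbb E\Big(\sum_iu_iY_i^*\Big)_+^2=\frac12\sum_iu_i^2\,\mathbb E(Y_i^*)^2=\sum_iu_i^2\,\mathbb E(Y_i)_+^2.\qquad□$$

We can now determine the threshold of noise, as well as the optimal value for $K=1$ well below the threshold. Define

$$\Gamma_{\mathcal A}(\mathcal T)=2\langle\mathcal A,\mathcal T\rangle-\|\mathcal T\|_{\rm F}^2-p(\mathcal T),$$

the improvement of one component over the zero solution. Let $G(\mathcal A)$ be its maximum over $\mathfrak R\cup\{0\}$, and $G^{\rm fib}(\mathcal A)$ its maximum over nonnegative tensors supported on one fiber.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold, and let $0<\varepsilon<1$. With probability at least $1-1/N$,*

$$\varphi(\mathcal W)\le\tau(\mathcal W)\le(1+\varepsilon)\varphi(\mathcal W)+C_\varepsilon M,\tag{3.6}$$

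*and, simultaneously for all parameters with $t\ge\varepsilon\varphi(\mathcal W)+C_\varepsilon M$,*

$$G^{\rm fib}(\mathcal W)\le G(\mathcal W)\le G^{\rm fib}((1+\varepsilon)\mathcal W).\tag{3.7}$$

**Proof.** Let $\delta=\varepsilon^2/2$. We show that for all $\mathcal T\in\mathfrak R$ and $c\ge0$,

$$\langle\mathcal W,\mathcal T\rangle\le c\|\mathcal T\|_1+h_{\mathcal W}(c)\|\mathcal T\|_{\rm F}+(\delta\varphi(\mathcal W)+C_\delta M)\omega(\mathcal T).\tag{3.8}$$

By Lemma 3.3, this holds when $w(\mathcal T)>r$ for a suitable $r=r(\delta,m)$. The same lemma gives $\tau(\mathcal W)\le C(\varphi(\mathcal W)+M)$. Choose $\ell>r$ with $Cm(r/\ell)^{1/q}\le\delta$. By Lemma 3.4 and monotonicity, it remains to prove (3.8), without the term $\delta\varphi(\mathcal W)$, for $\mathcal T=\mathcal U\circ\mathbf z$ with $\mathcal U\in\mathfrak U_\ell$.

Put $c'=c\|\mathcal U\|_1$. Then

$$\langle\mathcal W,\mathcal T\rangle\le c\|\mathcal T\|_1+\|(\mathcal W(\mathcal U)-c')_+\|_2\,\|\mathcal T\|_{\rm F}.$$

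Applying Lemma 3.5 to each coordinate, we have

$$\mathbb E\|(\mathcal W(\mathcal U)-c')_+\|_2^2\le\sum_F\mathcal U_F^2\,\mathbb E\|(\mathcal W_F-c)_+\|_2^2\le\max_F\mathbb E\|(\mathcal W_F-c)_+\|_2^2.$$

Using (3.1) at both ends gives $\|(\mathcal W(\mathcal U)-c')_+\|_2\le h_{\mathcal W}(c)+Cb\sqrt{\ell L}$. Thus $\langle\mathcal W,\mathcal T\rangle$ exceeds the first two terms of (3.8) by at most $Cb\sqrt{\ell L}\|\mathcal T\|_{\rm F}$, and trivially by at most $b\|\mathcal T\|_1$. As in (3.4), the smaller of these is at most $C\ell^{1/q}M\omega(\mathcal T)$.

This proves (3.8) outside an event of probability $6N^{-3}+N^{-4}$. Minimizing over $c$ and using (2.5) gives (3.6).

For (3.7), let $\widetilde{\mathcal W}=(1+\varepsilon)\mathcal W$ and $h=h_{\widetilde{\mathcal W}}$. If $C_\varepsilon\ge2C_\delta/\varepsilon$, then (3.8), with $c$ rescaled, gives

$$\langle\widetilde{\mathcal W},\mathcal T\rangle\le c\|\mathcal T\|_1+h(c)\|\mathcal T\|_{\rm F}+\varepsilon t\omega(\mathcal T).$$

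Together with (2.4), this implies

$$(1+\varepsilon)\Gamma_{\mathcal W}(\mathcal T)\le2c\|\mathcal T\|_1+h(c)^2-p(\mathcal T).$$

Take $c=p(\mathcal T)/(2m\|\mathcal T\|_1)$. Let $\mathcal Z$ equal $(\widetilde{\mathcal W}_F-c)_+$ on a fiber attaining $h(c)$, and zero elsewhere. By concavity, $p(\mathcal Z)\le p(\mathcal T)+2c(\|\mathcal Z\|_1-\|\mathcal T\|_1)$. The right side above is therefore at most

$$2c\|\mathcal Z\|_1+h(c)^2-p(\mathcal Z)=\Gamma_{\widetilde{\mathcal W}}(\mathcal Z).$$

Since $G(\mathcal W)\ge0$, this proves (3.7). □

Thus $\tau(\mathcal W)/\varphi(\mathcal W)\to1$ whenever $\varphi(\mathcal W)/M\to\infty$. For an array with entries $0,\pm1$, the number $\varphi^q$ is the largest count of entries $+1$ in a fiber. The condition then says that this count is large compared with $\ln N$.

For Gaussian noise, combining fibers causes a strict loss, and the $l_1$ penalty turns the approximation into an identity.

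**Theorem 3.3.** *Let $\mathcal W$ have independent centered Gaussian entries with arbitrary variances at most $\sigma^2$, where $\sigma>0$. With probability at least $1-1/N$, the following holds: if $\varphi(\mathcal W)\ge C\sigma L^{1/2+1/q}$, then every tensor attaining $\tau(\mathcal W)$ is supported on one fiber, and hence*

$$\Lambda^*(\mathcal W)=\widehat\Lambda(\mathcal W).$$

**Proof.** Write $\tau=\tau(\mathcal W)$ and $\varphi=\varphi(\mathcal W)$. Fix a small $\delta>0$ depending only on $m$, and choose $r\ge2$ and $\ell$ for this $\delta$ as in the preceding proof.

For $\mathcal U\in\mathfrak U_\ell$, the vector $\mathcal W(\mathcal U)$ has independent Gaussian coordinates. Their variances are averages of those in the fibers, with weights $\mathcal U_F^2$. If $g$ is standard normal and $c\ge0$, then $v\mapsto\mathbb E(\sqrt v\,g-c)_+^2$ is convex, since its derivative is $\mathbb P(\sqrt v\,g>c)$. Hence

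$$\mathbb E\|(\mathcal W(\mathcal U)-c)_+\|_2^2\le\max_F\mathbb E\|(\mathcal W_F-c)_+\|_2^2.$$

By Gaussian concentration [10], a $1$-Lipschitz function of $\mathcal W$ differs from its mean by more than $a$ with probability at most $2e^{-a^2/(2\sigma^2)}$. Put $b'=C\sigma\sqrt{\ell L}$ and take a union bound as in Lemma 3.1. With probability at least $1-N^{-3}$, all coordinates of all $\mathcal W(\mathcal U)$ have modulus at most $b'$, and the left side of (3.1) is at most $b'$ for $0\le c\le b'$. Lemma 2.3 now gives $\varphi(\mathcal W(\mathcal U))\le\varphi+Cb'$.

By Remark 2.1, Lemma 3.3 applies with $M\le b'L^{1/q}$. Take the constant in the theorem large enough. Then $\langle\mathcal W,\mathcal T\rangle\le2\delta\varphi\,\omega(\mathcal T)$ whenever $w(\mathcal T)>r$. If all factors of $\mathcal U$ have $s(\mathbf x)\le r$, Lemma 3.4 gives

$$\langle\mathcal W,\mathcal U\circ\mathbf z\rangle\le\varphi\,\big(\|\mathcal U\|_{\rm F}+2\delta\omega(\mathcal U)\big)\omega(\mathbf z).\tag{3.9}$$

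Let $\mathcal T$ attain $\tau\ge\varphi$. It must have the form in (3.9), with $\|\mathcal U\|_{\rm F}\ge(1-2\delta)\omega(\mathcal U)$. Thus each factor $\mathbf x$ of $\mathcal U$ has $s(\mathbf x)\le1+C\delta$. Scale such a factor so that its largest entry is $\mathbf x_i=1$. Then $\|\mathbf x\|_1=1+\rho$ with $0\le\rho\le s(\mathbf x)-1\le C\delta$.

Write $\mathcal T=\mathbf x\circ\mathcal T_0$, and let $\mathbf a_j=\langle\mathcal W,\mathbf e_j\circ\mathcal T_0\rangle/\omega(\mathcal T_0)$, where the $\mathbf e_j$ are the coordinate vectors. We have

$$\mathbf a_j\le\tau,\qquad\langle\mathbf a,\mathbf x\rangle=\tau\omega(\mathbf x)\ge\tau(1+\rho)^\theta,$$

so $\mathbf a_i\ge\tau(1-\rho)$. For $j\ne i$, apply (3.9) with $\mathbf e_i+\sqrt\delta\,\mathbf e_j$ in place of $\mathbf x$. This gives $\mathbf a_i+\sqrt\delta\,\mathbf a_j\le\tau(1+5\delta)$, and so $\mathbf a_j\le C\sqrt\delta\,\tau$. Therefore

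$$1+\theta\rho/2\le(1+\rho)^\theta\le1+C\sqrt\delta\,\rho.$$

For small $\delta$ this forces $\rho=0$. Every factor of $\mathcal U$ thus has one nonzero entry. □

The following examples show that the hypotheses of Theorem 3.2 are needed. They are matrices, and they extend to any order by adding modes of length one. The first uses a block construction of the kind introduced in [14].

**Example 3.1.** Fix $0<\kappa<\ln2$. Let $\mathcal W$ be block diagonal with $\lceil e^{\kappa d}\rceil$ independent $2\times d$ blocks of symmetric signs, and let $d\to\infty$. Write $I$ for the relative entropy of Bernoulli laws.

By Cramér's theorem, the largest fraction of entries $+1$ in a row of a block tends to $\pi_1>\frac12$, where $I(\pi_1\|\frac12)=\kappa$. The largest fraction of columns $(+1,+1)$ in a block tends to $\pi_2>\frac14$, where $I(\pi_2\|\frac14)=\kappa$. Joint convexity gives $I(\pi_1/2\,\|\,\frac14)\le\kappa/2$, so $2\pi_2>\pi_1$. Hence, in probability,

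$$(\tau/\varphi)^q\ge2\pi_2/\pi_1-o(1),\qquad(\varphi/M)^q\to\pi_1/(2\kappa).$$

Since $\kappa$ is arbitrarily small, the condition $\varphi/M\to\infty$ cannot be replaced by any fixed lower bound.

**Example 3.2.** Let $\mathcal W$ be a $2\times d$ matrix of independent centered Bernoulli variables with parameter $\frac12<\pi<1$. A row has about $\pi d$ positive entries, while the columns with two positive entries form a box of volume about $2\pi^2d$. Thus $(\tau/\varphi)^q\ge2\pi-o(1)$, although $\varphi/M\to\infty$. For Bernoulli noise, Assumption 2.2 gives exactly the right range.

## 4. Parameter selection in the presence of a signal

We now return to problem (2.1) with a signal and any number of components. Put $M_{\mathcal S}=M+\varphi(|\mathcal S|)$.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $\mathcal A=\mathcal S+\mathcal W$ and $0<\varepsilon<1$. With probability at least $1-1/N$,*

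$$\big|\tau(\mathcal A)-\max\{\tau(\mathcal S),\varphi(\mathcal A)\}\big|\le\varepsilon\varphi(\mathcal A)+C_\varepsilon M_{\mathcal S}.\tag{4.1}$$

*On the same event, for every $K$ and all parameters with $t\ge(1+\varepsilon)\varphi(\mathcal A)+C_\varepsilon M_{\mathcal S}$, every global solution $(\widehat{\mathcal T}_j)$ of (2.1) satisfies*

$$f_{\mathcal S}(\widehat{\mathcal T}_1,\dots,\widehat{\mathcal T}_K)\le\min f_{\mathcal S}+\varepsilon\|\mathcal S\|_{\rm F}^2.\tag{4.2}$$

**Proof.** Let $\delta=\varepsilon/15$. We work on the events used in Theorem 3.2, with $\delta$ in place of $\varepsilon$, and in (3.4). Their total failure probability is at most $7N^{-3}\le1/N$. Note that $|\varphi(\mathcal A)-\varphi(\mathcal W)|\le\varphi(|\mathcal S|)$. By Lemma 3.3, there is $r=r(\delta,m)$ such that

$$|\langle\mathcal W,\mathcal T\rangle|\le(\delta\varphi(\mathcal A)+C_\delta M_{\mathcal S})\omega(\mathcal T)\qquad\text{if }w(\mathcal T)>r.\tag{4.3}$$

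If $w(\mathcal T)\le r$, write $\mathcal T=\mathcal U\circ\mathbf z$ as in Lemma 3.4. Then

$$\langle\mathcal S,\mathcal T\rangle\le\|\mathcal U\|_1\,\varphi(|\mathcal S|)\,\omega(\mathbf z)\le r^m\varphi(|\mathcal S|)\,\omega(\mathcal T).$$

Combining this with (3.6), we obtain

$$\max\{\langle\mathcal S,\mathcal T\rangle,\langle\mathcal A,\mathcal T\rangle\}\le\big((1+\delta)\varphi(\mathcal A)+C_\delta M_{\mathcal S}\big)\omega(\mathcal T)\qquad\text{if }w(\mathcal T)\le r.\tag{4.4}$$

The upper bound in (4.1) follows from (4.3) and (4.4). The lower bound follows from (3.4) and $\tau\ge\varphi$.

For (4.2), take $C_\varepsilon\ge C_\delta/\delta$. Let $(\mathcal T_j^\circ)$ minimize $f_{\mathcal S}$, and let $\widehat{\mathcal B}$ and $\mathcal B^\circ$ be the sums of the two solutions. By (2.3) and (4.4), every nonzero component $\mathcal T$ of either solution has width greater than $r$. Hence (4.3) gives $|\langle\mathcal W,\mathcal T\rangle|\le\delta t\omega(\mathcal T)$. Summing and using (2.3), we get

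$$2|\langle\mathcal W,\mathcal B\rangle|\le3\delta\|\mathcal B\|_{\rm F}^2\qquad\text{for }\mathcal B=\widehat{\mathcal B},\ \mathcal B^\circ.$$

The last inequality in (2.3) gives $\|\mathcal B^\circ\|_{\rm F}\le\|\mathcal S\|_{\rm F}$. It also gives $(1-\frac32\delta)\|\widehat{\mathcal B}\|_{\rm F}^2\le\langle\mathcal S,\widehat{\mathcal B}\rangle$, so $\|\widehat{\mathcal B}\|_{\rm F}\le2\|\mathcal S\|_{\rm F}$.

Finally, $f_{\mathcal A}-f_{\mathcal S}$ equals $-2\langle\mathcal W,\mathcal B\rangle$ up to a constant. Optimality of $(\widehat{\mathcal T}_j)$ therefore yields

$$f_{\mathcal S}(\widehat{\mathcal T}_1,\dots,\widehat{\mathcal T}_K)-\min f_{\mathcal S}\le2\langle\mathcal W,\widehat{\mathcal B}-\mathcal B^\circ\rangle\le15\delta\|\mathcal S\|_{\rm F}^2.\qquad□$$

When $N\to\infty$ and $M_{\mathcal S}/\varphi(\mathcal A)\to0$, inequality (4.1) is the law (1.2). In this regime, the theorem justifies the selection rule

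$$\prod_{i=1}^m\lambda^{(i)}=(1+\varepsilon)\widehat\Lambda(\mathcal A)$$

for any fixed $\varepsilon>0$. The rule uses neither the variances nor $K$. It removes the noise in the sense of (4.2), and it cannot be lowered, since below $\widehat\Lambda(\mathcal A)$ zero is not optimal even when $\mathcal S=0$.

The condition on the signal holds for co-clusters near the detection limit. If $\mathcal S=a\mathbf 1_Q$ with $a>0$, for a box of volume $V$ and longest side $k$, then $\tau(\mathcal S)=aV^{1/q}$ and $\varphi(\mathcal S)=ak^{1/q}$. So $\varphi(\mathcal S)=o(\tau(\mathcal S))$ as soon as two sides of the box grow.

For binary data, the rule reduces to counting.

**Corollary 4.1.** *Let $\mathcal A$ have independent Bernoulli entries with means $\mathcal P$, and let $\Delta$ be the largest number of ones in a fiber. Suppose that $\|\mathcal P\|_\infty\to0$ and that the largest fiber sum $\bar d$ of $\mathcal P$ satisfies $\bar d/\ln N\to\infty$. Then, in probability,*

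$$\Lambda^*(\mathcal A)=(1+o(1))\max\Big\{\Lambda^*(\mathcal P),\ (2\theta)^{2m-1}\big((m-1)\Delta\big)^{m-1}\Big\}.$$

*For matrices, the second term is $8\Delta/27$.*

**Proof.** By Lemma 2.3, $\varphi(\mathcal A)=\Delta^{1/q}$ and $\varphi(\mathcal P)\le\gamma\|\mathcal P\|_\infty^\theta\bar d^{1/q}$. Chebyshev's inequality gives $\Delta\ge\bar d/2$ with probability tending to one. With $b=1$ we have $M_{\mathcal P}=o(\varphi(\mathcal A))$, and (4.1) and (2.2) give the result. □

The constants $C_\varepsilon$ obtained above grow polynomially in $1/\varepsilon$ and have not been optimized, so the selection rule is an asymptotic one. The results describe global solutions of (2.1), and do not provide an algorithm for finding them when a general signal is present.
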